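# Convexity and Non-Optimality of Balanced Sequences in Multi-Server Exponential Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balanced sequences are optimal for admission to a single-server queue with no state information. We show that this fails for several servers, even for the mean waiting time in the M/M/c queue. Given any rational admission rate in $(0,1)$, if there are enough servers and the load is close enough to one, the balanced sequence is strictly suboptimal at all other rates nearby. Six servers suffice for rates just below $1/2$. We also identify what survives. For any number of exponential servers, the expectation of an increasing convex function of the queue length is jointly convex in the interarrival times. For equally spaced arrivals we obtain an exact characterization: the balanced sequence of rate $p$ is optimal for all numbers of servers, all spacings and all increasing convex costs if and only if $1/p$ is an integer. At every other rate it can lose an arbitrarily large factor with three servers, for a suitable cost in light traffic.

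**Keywords** Balanced sequences, multimodularity, convexity, multi-server queues, admission control.

## 1 Introduction

A controller who cannot observe a queue must admit a fraction $p$ of the arriving customers. Hajek [7] proved that, for one exponential server and renewal input, the mean queue length is minimized by a balanced sequence of decisions. Altman, Gaujal and Hordijk [1] turned this into a general theorem on multimodular costs, and applied it to FIFO queues with stationary input and to (max,+) linear networks [2]. The conclusion is very robust: the optimal sequence depends on $p$ alone.

A pool of exponential servers sharing a waiting room lies outside this theory, because its waiting times are not multimodular. That does not decide whether balanced sequences are optimal. They remain optimal for some costs that are not multimodular, as shown by Jenkinson [10] and Bousch [3] for convex functions of certain linear filters. They also govern the optimal observation of a scalar Kalman filter (Dance and Silander [4]). So it is natural to ask whether the restriction to single servers is only a limitation of the method.

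Our main result is that it is not. For Poisson arrivals and the mean waiting time, the rates at which the balanced sequence is suboptimal in some stable M/M/c queue contain an open dense subset of $(0,1)$ (Theorem 4.1). Near a rational rate, a balanced sequence is periodic apart from isolated defects. We show that splitting a defect into three lowers the delay when there are many servers and the load is high. A loosely analogous effect of short-range non-convexity is known for lattice gases [9]. Section 5 gives an explicit case with six servers.

We begin with a property that does extend. Harel [8] established joint convexity of waiting times for one server and for several deterministic servers, and gave counterexamples for general service times. Theorem 2.1 gives convexity in the interarrival times for any number of exponential servers and all increasing convex costs. We have not found this statement in the literature. Its use in Section 3.1, to show that constant interarrival times are best, follows the plan of Hajek [6] and the averaging arguments of [1, 7].

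For equally spaced arrivals, convexity shows that admitting every $\ell$th customer is optimal. Theorem 3.2 shows that the rates $1/\ell$ are the only ones at which balanced sequences are optimal for all pools, spacings and increasing convex costs.

We do not determine the optimal control when the balanced one fails. For Poisson arrivals we prove a strict improvement without bounding its size, and the rates $1/\ell$ themselves remain open.

## 2 Properties of multi-server queues

There are $c$ exponential servers of rate 1 and an infinite FIFO waiting room. The system starts empty. With $n$ customers present, the departure rate is $\mu_n=\min(n,c)$.

A *control* is a sequence $a=(a_1,a_2,\dots)$ in $\{0,1\}$, where $a_t=1$ means that arrival $t$ is admitted. It has *rate* $p$ if its Cesàro means converge to $p$. The balanced sequence with rate $p$ and phase $\theta\in[0,1)$ is
$$a^p_t(\theta)=\lfloor tp+\theta\rfloor-\lfloor (t-1)p+\theta\rfloor .$$

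Let $N_k$ be the number of customers found by the $k$th admitted customer. Let $\mathcal H$ be the cone of nonnegative, nondecreasing, convex functions on $\mathbb N$. For $h\in\mathcal H$ the cost is
$$g_h(a)=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n \mathbf E\,h(N_k).$$
The mean waiting time is $g_w(a)/c$, where $w(n)=(n-c+1)^+$. A control of rate $p$ is *optimal* if it minimizes the cost among all controls with $\liminf_n n^{-1}\sum_{t\le n}a_t\ge p$.

### 2.1 General properties

Define the operators
$$Af(n)=f(n+1),\qquad \Delta=A-I,\qquad Lf(n)=-\mu_n\Delta f(n-1),$$
with $Lf(0)=0$. Measures multiply on the left, so products are read in chronological order. An admission is $A$, and a time $u$ without admissions is $e^{uL}$.

For a finitely supported signed measure $\kappa$, let $F_k(\kappa)=\kappa([k,\infty))$, $k\ge1$. If $v(0)=0$, then
$$\kappa v=\sum_{k\ge1}\Delta v(k-1)\,F_k(\kappa). \tag{1}$$

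Lemma 2.1 and Theorem 2.1 hold for any nondecreasing concave rates with $\mu_0=0<\mu_1$.

**Lemma 2.1.** *(a) The operator $e^{uL}$ preserves nondecreasing functions, and it preserves $\mathcal H$.*

*(b) $F(\kappa e^{uL})=T_uF(\kappa)$, where $T_u$ is the transition matrix over time $u$ of the pure birth process with rates $\mu_k$.*

*Proof.* (a) For $f=(I+\varepsilon L)h$ we have
$$\begin{aligned}
\Delta f(n)&=(1-\varepsilon\mu_{n+1})\Delta h(n)+\varepsilon\mu_n\Delta h(n-1),\\
\Delta^2 f(n)&=(1-\varepsilon\mu_{n+2})\Delta^2h(n)+\varepsilon\mu_n\Delta^2h(n-1)+\varepsilon(2\mu_{n+1}-\mu_n-\mu_{n+2})\Delta h(n).
\end{aligned}$$
On a finite set $\{0,\dots,m\}$, all coefficients are nonnegative for small $\varepsilon$. Iterate and let $\varepsilon\to0$.

(b) This follows from $F_k(\kappa L)=-\mu_k\kappa(k)=\mu_k(F_{k+1}(\kappa)-F_k(\kappa))$. ∎

For $h\in\mathcal H$, put
$$f_n(u_1,\dots,u_n)=\big(Ae^{u_1L}\cdots Ae^{u_nL}h\big)(0).$$
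This is $\mathbf E\,h(N_{n+1})$ when the times between admissions are $u_1,\dots,u_n$. By stochastic monotonicity, $f_n$ is nonincreasing in each variable, and
$$f_n(u_1,\dots,u_n)\ge f_{n-1}(u_2,\dots,u_n). \tag{2}$$

**Counter-example 2.1.** For $c=2$ and $h=w$ we have $f_2(u_1,u_2)=e^{-u_1-2u_2}$. A multimodular function satisfies $\Delta_1\Delta_1f\ge\Delta_1\Delta_2f$, where $\Delta_i$ is the difference in coordinate $i$ [1, Lemma 2.2]. Here this would require $1-e^{-1}\ge1-e^{-2}$. So $f_2$ is not multimodular.

### 2.2 Convexity in the interarrival times

**Theorem 2.1.** *For every $h\in\mathcal H$ and every $n$, the function $f_n$ is convex on $[0,\infty)^n$.*

*Proof.* Fix $u_i>0$ and real numbers $y_i$, and use the times $u_i+\varepsilon y_i$. At each stage of the evolution, the law $\pi$ of the queue length is a smooth function of $\varepsilon$. Dots denote derivatives at $\varepsilon=0$.

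Write $F_k=F_k(\pi)$ and $J_k=\mu_k\pi(k)=-F_k(\pi L)$. For $h\in\mathcal H$, the function $v=-Lh$ is nondecreasing and $v(0)=0$. Define
$$I_h(\pi)=\sum_{k\ge1}\Delta v(k-1)\frac{\dot F_k^{\,2}}{J_k}\ \ge0 .$$
After $i$ admissions, $J_k>0$ for $1\le k\le i$. For $k>i$, $F_k$ vanishes identically and the term is read as zero. We show by induction along the evolution that
$$\ddot\pi h\ge I_h(\pi)\qquad\text{for all }h\in\mathcal H. \tag{3}$$
Initially both sides vanish. There are three operations to check.

*An admission.* Concavity gives $\mu_{k-1}/\mu_k\le\mu_k/\mu_{k+1}$. Since $Ah\in\mathcal H$,
$$\begin{aligned}
\ddot\pi Ah\ge I_{Ah}(\pi)&=\sum_{k\ge1}\Big(\Delta h(k)-\frac{\mu_{k-1}}{\mu_k}\Delta h(k-1)\Big)\frac{\dot F_k^{\,2}}{\pi(k)}\\
&\ge\sum_{k\ge1}\Big(\Delta h(k)-\frac{\mu_{k}}{\mu_{k+1}}\Delta h(k-1)\Big)\frac{\dot F_k^{\,2}}{\pi(k)}=I_h(\pi A).
\end{aligned}$$
The last equality uses $F_1(\pi A)\equiv1$.

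*A fixed time $u$.* Both $\dot F$ and $J$ are multiplied by the nonnegative matrix $T_u$. Put $z_k=\dot F_k^{\,2}/J_k$. Apply (3) to $e^{uL}h$. Then (1), Lemma 2.1(b) and the Cauchy–Schwarz inequality give
$$\ddot\pi e^{uL}h\ge\sum_k\Delta v(k-1)(T_uz)_k\ge\sum_k\Delta v(k-1)\frac{(T_u\dot F)_k^2}{(T_uJ)_k}=I_h(\pi e^{uL}).$$

*Multiplication by $e^{\varepsilon yL}$.* The left side of (3) changes by
$$2y\,\dot\pi Lh+y^2\pi L^2h=\sum_k\Delta v(k-1)\,(-2y\dot F_k+y^2J_k).$$
The vector $\dot F$ becomes $\dot F-yJ$ and $J$ is unchanged at $\varepsilon=0$. So the right side changes by the same amount.

Thus (3) holds at the end, and every second directional derivative of $f_n$ is nonnegative. Continuity extends convexity to the boundary. ∎

## 3 The optimality of balanced policies for equally spaced arrivals

In this section arrival $t$ occurs at time $t\delta$, unless otherwise stated. Let $t_k$ be the index of the $k$th admitted arrival, and call $\tau_k=t_k-t_{k-1}$ the $k$th *gap*.

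### 3.1 Lower bounds

By (2), the limit $\Gamma_h(u)=\lim_n f_n(u,\dots,u)$ exists in $[0,\infty]$. It is the average cost when customers enter $u$ time units apart.

**Theorem 3.1.** *Let customers enter at arbitrary fixed times $0\le s_1\le s_2\le\cdots$ with $\limsup_k s_k/k\le u$. For every $c$ and every $h\in\mathcal H$,*
$$\liminf_{m\to\infty}\frac1m\sum_{k=1}^m\mathbf E\,h(N_k)\ge\Gamma_h(u).$$

*Proof.* Fix $n$. For $k>n$, inequality (2) bounds $\mathbf E\,h(N_k)$ below by $f_n$ evaluated at the $n$ preceding interarrival times. Averaged over $n<k\le m$, each coordinate of this vector is at most $s_m/(m-n)$. Theorem 2.1, Jensen's inequality and monotonicity give the lower bound $f_n(u,\dots,u)$ as $m\to\infty$. Now let $n\to\infty$. ∎

**Corollary 3.1.** *Suppose that equally spaced arrivals are routed, with no state information, to $\ell$ identical pools of $c$ exponential servers. For every $h\in\mathcal H$, round robin minimizes the average cost per customer.*

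*Proof.* Apply the same argument to the first $m$ customers, over all pools together. All but at most $\ell n$ of them have $n$ predecessors in their own pool. The sum of each coordinate over these customers is at most $\ell m\delta$. This gives the lower bound $\Gamma_h(\ell\delta)$, which round robin attains. ∎

For single servers, the results of [1] allow any stationary input. The results above do not.

**Counter-example 3.1.** Let $c=2$. Arrivals come in bursts of five, at relative times $0,0,1,1,1$, with a time $T$ between bursts. A uniform initial phase makes the interarrival times stationary. Let $T\to\infty$, so that only the third customer admitted from a burst can wait.

The balanced control $1010\cdots$ admits positions $\{1,3,5\}$ in half of the bursts. Its mean waiting time per burst tends to $e^{-1}/4$. The control $11001100\cdots$ admits $\{1,2,5\}$ and $\{1,4,5\}$, each in a quarter of the bursts. It gives the smaller value $(e^{-2}+e^{-1})/8$.

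### 3.2 Light traffic

Put $\zeta=e^{-\delta}$ and $h_r(n)=(n-r+1)^+$. With the convention $\tau_k=1$ for $k\le1$, define
$$Y_k(r)=\sum_{j=0}^{r-1}\mu_{r-j}\,\tau_{k-j}.$$

**Lemma 3.1.** *Fix $c$, $r\ge1$ and a bound on the gaps. As $\delta\to\infty$, uniformly in the control and in $k>r$,*
$$\zeta^{Y_k(r)}\le \mathbf E\,h_r(N_k)\le(1+o(1))\,\zeta^{Y_k(r)} .$$

*Proof.* By Lemma 2.1(b), for $n\ge1$,
$$\mathbf P(N_k\ge n)=\sum_{j\ge0}T_{\delta\tau_k}(n,n+j)\,\mathbf P(N_{k-1}\ge n-1+j).$$
Since $Y_k(n)=\mu_n\tau_k+Y_{k-1}(n-1)$, keeping only $j=0$ gives the lower bound.

For the upper bound, note that $T_u(n,n+j)\le e^{-\mu_nu}(cu)^j/j!$ and $Y_k(n+1)\ge Y_k(n)+1$. Fix $B>1$. Take $\delta$ so large that $B\zeta<1$ and $\exp(c\delta\tau_kB\zeta)\le B$ for all $k$. Induction on $k$ then gives $\mathbf P(N_k\ge n)\le B^n\zeta^{Y_k(n)}$ for all $n\ge0$. Summing over $n\ge r$,
$$\mathbf E\,h_r(N_k)\le B^r\zeta^{Y_k(r)}/(1-B\zeta).$$
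As $B>1$ is arbitrary, the lemma follows. ∎

### 3.3 The rates at which balanced sequences are optimal

**Theorem 3.2.** *Let arrivals be equally spaced and let $p\in(0,1]$.*

*(i) If $1/p$ is an integer, then $a^p(\theta)$ is optimal for all $c$, $\delta$, $\theta$ and $h\in\mathcal H$.*

*(ii) If $1/p$ is not an integer and $c=3$, then for every $R$ there are $\delta>0$, $h\in\mathcal H$ and a control $a$ of rate $p$ such that $0<g_h(a)<\infty$ and*
$$g_h(a^p(\theta))\ge R\,g_h(a)\qquad\text{for all }\theta .$$

*Proof.* Part (i) follows from Theorem 3.1.

For (ii), write $q=1/p=\ell+s$ with $\ell$ an integer and $0<s<1$. Let $s_0=\min(s,1-s)$, and let braces denote fractional parts. Choose a large integer $m$ with $\eta=\{mq\}\le s_0/2$, taking $\eta=0$ if $q$ is rational. Put $M=\lfloor mq\rfloor$, $r=m+1$ and $h=h_r$. Since $c=3$,
$$Y_k(r)=\sum_{j=m-1}^{m+1}(t_k-t_{k-j})=3(t_k-t_{k-m})+\tau_{k-m}-\tau_{k-m+1}. \tag{4}$$

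For the balanced sequence, $t_k=\lceil(k-\theta)q\rceil$. Hence $t_k-t_{k-j}=\lfloor x_k+jq\rfloor$, where $x_k=\{(\theta-k)q\}$. When $x_k<s_0-\eta$, the three summands in (4) are $M-\ell-1$, $M$ and $M+\ell$. Such $k$ have frequency $s_0-\eta$. For irrational $q$ this is equidistribution, and for rational $q$ it holds because $s_0$ is a multiple of the spacing of the orbit. Lemma 3.1 gives
$$g_h(a^p(\theta))\ge \tfrac12 s_0\,\zeta^{3M-1}.$$

Now build $a$ from blocks of $m$ gaps. Block $i$ consists of $\lfloor ims\rfloor-\lfloor(i-1)ms\rfloor$ gaps equal to $\ell+1$, followed by gaps equal to $\ell$. This control has rate $p$.

The first $\lfloor ms\rfloor$ gaps of every block are long, so any $m$ consecutive gaps sum to at least $M$. By (4), $Y_k(r)\ge3M-1$. Equality requires a short gap followed by a long one, which happens at most once per block. Therefore
$$g_h(a)\le(1+o(1))\,(1/m+\zeta)\,\zeta^{3M-1}.$$
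Take $m>2R/s_0$, and then $\delta$ large. ∎

The better control uses the same two gaps as the balanced one, but sorts them into long runs. The next result shows that a failure occurs for every $c\ge2$. The cost is the number of waiting customers seen on admission.

**Theorem 3.3.** *Let arrivals be equally spaced, $c\ge2$, $h(n)=(n-c)^+$ and $p=(c+3)/(2c+7)$. There is a periodic control $a$ of rate $p$ such that $g_h(a^p(\theta))/g_h(a)\to2$ as $\delta\to\infty$.*

*Proof.* Here $r=c+1$. One period of the balanced sequence has $r+2$ gaps, one equal to 3 and the rest equal to 2. Let a period of $a$ consist of the gaps $3,1,3$, followed by $c$ gaps equal to 2.

Put $\omega_j=\mu_{r-j}$ for $0\le j<r$, and $\omega_j=0$ otherwise. Over one period, indexed by $0\le j\le r+1$, the quantity $Y_k(r)-2\sum_i\omega_i$ equals $\omega_j$ for the balanced sequence. It equals $\omega_j-\omega_{j-1}+\omega_{j-2}$ for $a$. Both lists are nonnegative. The first vanishes at $j=r$ and $j=r+1$, and the second only at $j=1$. Apply Lemma 3.1. ∎

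## 4 The non-optimality of balanced policies for Poisson arrivals

Arrivals now form a Poisson process of rate $\lambda$, and the cost is the mean waiting time.

**Theorem 4.1.** *For every rational $p_0\in(0,1)$ there are $c_0$ and $\rho_0<1$ with the following property. If $c\ge c_0$ and $\rho_0\le\lambda p_0/c<1$, then there is $\eta>0$ such that, whenever $0<|p-p_0|<\eta$ and $\theta\in[0,1)$, some control of rate $p$ has a strictly smaller mean waiting time than $a^p(\theta)$.*

*In particular, the rates at which balanced admission is suboptimal for some stable M/M/c queue contain an open dense subset of $(0,1)$.*

Write $p_0=b/d$ in lowest terms and $\rho=\lambda p_0/c$. *Slot* $t$ is the time between arrivals $t$ and $t+1$. Its transition operator is $P=(I-L/\lambda)^{-1}$, with entries
$$P(k,n)=\frac{\lambda}{\lambda+\mu_n}\prod_{i=n+1}^{k}\frac{\mu_i}{\lambda+\mu_i},\qquad n\le k. \tag{5}$$
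Let $\chi$ denote multiplication by $\mathbf 1\{n<c\}$. Direct calculation gives $LA-AL=\chi\Delta$. Hence
$$PA-AP=\lambda^{-1}P\chi\Delta P,\qquad P\Delta^2-\Delta^2P=\lambda^{-1}P(\chi\Delta^2+\Delta\chi\Delta)P. \tag{6}$$

### 4.1 Splitting a defect

In this subsection $c$ and $\lambda$ are fixed, with $\rho<1$. Choose $p_1>p_0$ with $\lambda p_1<c$. Let $\mathcal A$ be the set of two-sided binary sequences having at most $p_1n+3$ ones in any $n$ consecutive places. It is compact in the product topology.

**Lemma 4.1.** *There are $\varepsilon,\gamma>0$ and $B<\infty$ such that, for all $a\in\mathcal A$, all products $Q=A^{a_s}P\cdots A^{a_{s+t-1}}P$ and all $f$ with $|f(n)|\le e^{\varepsilon n}$,*
$$|Qf(n)|\le Be^{\varepsilon n},\qquad |Qf(n)-Qf(0)|\le Be^{\varepsilon n-\gamma t}.$$

The proof is in Appendix A.

By Lemma 4.1, each $a\in\mathcal A$ defines a queue started in the remote past. Let $C_t(a)$ be $a_t$ times the expectation of $w$ just before arrival $t$. It is bounded and continuous in $a$. If $a,a'\in\mathcal A$ differ only within a fixed window, then
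$$E(a',a)=\sum_{t\in\mathbb Z}\big(C_t(a')-C_t(a)\big)$$
has uniformly exponentially small tails. It is therefore continuous on the set of such pairs.

Let $\alpha_t=\lfloor tp_0\rfloor-\lfloor(t-1)p_0\rfloor$. This periodic control admits arrival $id$ and rejects arrival $id+1$, for every $i$. For $\sigma\in\{0,1\}^{\mathbb Z}$, obtain $a^\sigma\in\mathcal A$ by exchanging these two decisions whenever $\sigma_i=1$. For $\sigma\equiv1$ the cumulative count is $\lfloor tp_0-1/d\rfloor$. Since $b$ and $d$ are coprime, that control is a shift of $\alpha$.

We use two families, each with four members:
$$\sigma=(\dots,0,0,\sigma_0,\sigma_1,1,1,\dots)\qquad\text{and}\qquad\sigma=(\dots,1,1,\sigma_0,\sigma_1,0,0,\dots).$$
In either family, three members are monotone and have a single defect. The fourth has three defects, and we call it *split*.

Fix a family and define:

- $\pi$, the law of the queue length just before arrival $0$;
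- $M$, the operator from just after arrival $1$ to just before arrival $d$, a product of $d-1$ factors $P$ and $b-1$ factors $A$;
- $V(n)$, the excess total future cost of having $n$ customers rather than none just after arrival $d+1$.

None of these depends on $(\sigma_0,\sigma_1)$. The mixed second difference of the total cost with respect to $(\sigma_0,\sigma_1)$ is
$$K=\pi(PA-AP)M\big[(P-I)w+(PA-AP)V\big],$$
because costs incurred before arrival $d$ do not depend on $\sigma_1$. By (6) and $P-I=PL/\lambda$,
$$\lambda^2K=\pi P\chi\Delta\,PMP\,\psi,\qquad\text{where }\psi=Lw+\chi\Delta PV. \tag{7}$$

**Lemma 4.2.** *If $K>0$ for the first family, then for all $p<p_0$ close enough to $p_0$ and all $\theta$, some control of rate $p$ is strictly better than $a^p(\theta)$. The same holds for the second family and $p>p_0$.*

*Proof.* The three monotone members give controls that are shifts of each other by multiples of $d$. For a shift by $d$, the sum $E$ telescopes to the difference between the costs per period at $-\infty$ and at $+\infty$. This difference is zero, since both ends are shifts of $\alpha$. So if $a^*$ comes from a monotone member and $a^{**}$ from the split one, then $E(a^{**},a^*)=-K$.

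The passage from $a^*$ to $a^{**}$ changes only places in $[0,d+1]$. By continuity there is $R>d+1$ such that this change lowers the total cost by at least $K/2$ in any sequence agreeing with $a^*$ on $[-R,R]$, provided both versions lie in $\mathcal A$.

As $p\uparrow p_0$, the two-sided sequence $a^p(0)$ converges to $a^\sigma$ with $\sigma_i=\mathbf 1\{i>0\}$. As $p\downarrow p_0$, it converges to $a^\sigma$ with $\sigma_i=\mathbf 1\{i<0\}$. Take the relevant limit as $a^*$. For $p<p_1$ close to $p_0$, the word $a^*_{-R}\cdots a^*_R$ occurs in $a^p(0)$. It then occurs with bounded gaps in every $a^p(\theta)$, since these sequences are uniformly recurrent and have the same factors [12, Chapter 2].

Select disjoint occurrences at positive times, with positive density, and modify them one at a time. The rate remains $p$. The number of ones in any window changes by at most 2, so all intermediate sequences lie in $\mathcal A$. Each modification gains at least $K/2$.

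By Lemma 4.1, truncating the horizon and starting empty alter the total cost by $O(1)$, uniformly in the horizon. Hence the average cost strictly decreases. ∎

### 4.2 Many-server estimates

It remains to prove that $K>0$ eventually along any sequence of systems with $c\to\infty$, $\rho<1$ and $\rho\to1$. All limits below refer to such a sequence, with $b$ and $d$ fixed.

Consider the periodic control $\alpha$, with phases $s\in\mathbb Z/d\mathbb Z$. Let $\pi_s$ be the stationary law at the end of slot $s$, and $V_s$ the excess future cost at its beginning. Then
$$\pi_s=\pi_{s-1}A^{\alpha_s}P,\qquad V_s=PW_s+\text{const},\qquad W_s=\alpha_{s+1}w+A^{\alpha_{s+1}}V_{s+1}. \tag{8}$$
For either family, $\pi$ is one of the $\pi_s$ and $V$ is one of the $V_s$. Put $D_s=\Delta V_s$ and $G_s=\Delta^2V_s$. These are nonnegative by Lemma 2.1(a). All pairings below converge by Lemma 4.1.

For $i=0,1,2$, define lower triangular substochastic matrices $P_i$ by
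$$(\lambda+\mu_{n+i})P_if(n)=\lambda f(n)+\mu_nP_if(n-1).$$
Thus $P_0=P$. Differencing the equation for $u=Pf$ once gives $\Delta P=P_1\Delta$. Differencing it twice gives
$$(\lambda+\mu_{n+2})\Delta^2u(n)=\lambda\Delta^2f(n)+\mu_n\Delta^2u(n-1)+\mathbf 1\{n=c-1\}\Delta u(n).$$
So for nondecreasing $f$,
$$\Delta^2Pf\ge P_2\Delta^2f,\quad\text{with equality on }\{n\le c-2\}. \tag{9}$$
Let $\beta=b/(b+d)$. For fixed $j\ge0$, uniformly over $n\ge(1-o(1))c$,
$$P_i(n,n-j)\to(1-\beta)\beta^j. \tag{10}$$
This geometric law has mean $p_0$.

**Lemma 4.3.** *There are integers $n_c$ with $n_c/c\to1$ and $c-n_c\to\infty$ such that*
$$\sum_s\pi_s([0,n_c))=o\Big(\sum_s\pi_s([n_c,c])\Big).$$

*Proof.* The pair (phase, queue length) is a continuous-time Markov chain with stationary law $\pi_s(n)/d$. Put $u=c-n-\{sp_0\}$. Every arrival lowers $u$ by $p_0$, and every departure raises it by 1. If $u>0$ then $\mu_n\le c-u$. If $n>c$, neither transition changes $u^+$. Stationarity of $(u^+)^2$ therefore gives
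$$0\le 2\,\mathbf E\big[u^+(c-u-\lambda p_0)\big]+(\lambda p_0^2+c)\,\mathbf P(n\le c).$$
Hence $m_2=\mathbf E[(u^+)^2\mid n\le c]$ satisfies $m_2\le c(1-\rho)\sqrt{m_2}+c$. So $m_2=o(c^2)$, and Markov's inequality finishes the proof. ∎

**Lemma 4.4.** *Let $U$ be any of $\pi$, $D$, $G$. For all phases $s,s'$ and each fixed $j\in\mathbb Z$,*
$$U_{s'}(n+j)=(1+o(1))\,U_s(n)\qquad\text{uniformly in }n\ge n_c.$$

*Proof.* By (8) and (9),
$$D_s\ge P_1A^{\alpha_{s+1}}D_{s+1},\qquad G_s\ge P_2A^{\alpha_{s+1}}G_{s+1},\qquad \pi_s=\pi_{s-1}A^{\alpha_s}P .$$
In each case $U\ge QU$ for a nonnegative matrix $Q$ on $(\mathbb Z/d\mathbb Z)\times\mathbb N$. For $\pi$ we use the transposed kernel.

By (10), the entries of $Q$ converge to those of a Markov chain on $(\mathbb Z/d\mathbb Z)\times\mathbb Z$ that is translation invariant in the second coordinate. Up to sign, its displacement over one period is $b$ minus a sum of $d$ independent geometric variables of mean $b/d$. This displacement has mean zero and finite variance, and it takes both values $\pm1$. The limiting chain is thus irreducible and recurrent.

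Given $\varepsilon>0$, choose finitely many first-passage paths from $(s,0)$ to $(s',j)$ with total probability above $1-\varepsilon$. Their translates by $n\ge n_c$ eventually have total $Q$-weight above $1-2\varepsilon$, uniformly in $n$. Iterating $U\ge QU$ gives $U_s(n)\ge(1-2\varepsilon)U_{s'}(n+j)$. Exchanging the two points gives the opposite bound. ∎

Define
$$X=\sum_{n=n_c}^{c-2}\pi_0(n)G_0(n),\qquad Z=\pi_0(c)\big(c+D_0(c)\big)>0 .$$
The positive part of $K$ will be governed by $X$ and its negative part by $Z$. The next lemma compares them.

**Lemma 4.5.** *We have $X=(\tfrac12+o(1))Z$. Moreover, $\pi_s(c+j)G_s(c+j)=o(X)$ for fixed $s$ and $j$.*

*Proof.* By Lemma 4.4, for any fixed $R$, each of the last $R$ terms of $X$ is asymptotic to $\pi_s(c+j)G_s(c+j)$. This proves the second claim.

Next we show that $X_s=\sum_{n\le c-2}\pi_s(n)G_s(n)$ equals $(1+o(1))X$. By Lemma 4.4 it suffices to bound the terms with $n<n_c$.

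Since $\Delta^2w=\mathbf 1\{n=c-2\}$, relation (9) gives $G_s=P_2A^{\alpha_{s+1}}G_{s+1}$ on $\{n\le c-3\}$. There the kernel has row sums below one and moves up by at most one. So for $n_c\le k\le c-2$, the maximum of $G_s(n)$ over all $s$ and $n\le k$ is attained at $n=k$. By Lemma 4.4 it is eventually at most $2G_0(k)$. Averaging over $k$ with weights $\pi_0(k)$ gives
$$\sum_{n<n_c}\pi_s(n)G_s(n)\le 2X\,\frac{\pi_s([0,n_c))}{\pi_0([n_c,c-2])}.$$
This is $o(X)$ by Lemmas 4.3 and 4.4.

Finally, apply the second identity in (6) between the measure $\pi_{s-1}A^{\alpha_s}$ and the function $W_s$. With (8), this reads
$$\alpha_{s+1}\pi_s(c-2)+\pi_sA^{\alpha_{s+1}}G_{s+1}-\pi_{s-1}A^{\alpha_s}G_s=\lambda^{-1}\pi_s\big(\chi G_s+\Delta(\chi D_s)\big).$$
The $G$ terms on the left cancel when summed over a period. We obtain the exact identity
$$\sum_s\big[2X_s+\pi_s(c-1)G_s(c-1)\big]=\sum_s\big[\pi_s(c-1)D_s(c-1)+\lambda\alpha_{s+1}\pi_s(c-2)\big].$$
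The left side is $(2+o(1))dX$. Since $\lambda b=\rho cd$, the right side is $(1+o(1))dZ$. ∎

### 4.3 Proof of Theorem 4.1

Since $\Delta P=P_1\Delta$ and $\Delta A=A\Delta$, we can write $\Delta PMP=S\Delta$. Here $S$ is a product of $d+1$ factors $P_1$ and $b-1$ factors $A$. By (10), uniformly for $n\ge(1-o(1))c$,
$$S(n,n+j)\to\mathbf P(b-1-H=j),$$
where $H$ is a sum of $d+1$ independent variables with the geometric law in (10).

Let $\nu=\pi P\chi S$, a nonnegative measure. Since $Lw=-c\,\mathbf 1\{n\ge c\}$, formula (7) becomes
$$\lambda^2K=\sum_{n\le c-2}\nu(n)\,\Delta^2PV(n)-\nu(c-1)\big(c+\Delta PV(c-1)\big). \tag{11}$$

*The positive part.* All terms of the sum are nonnegative. By (9), (10) and Lemma 4.4, uniformly in $n\ge n_c$ and for fixed $j$,
$$\Delta^2PV(n)\ge(1-o(1))G_0(n),\qquad \pi P(n+j)\ge(1-o(1))\pi_0(n).$$
Given $\varepsilon>0$, choose $R$ with $\mathbf P(|b-1-H|\le R)>1-\varepsilon$. Then
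$$\nu(n)\ge(1-\varepsilon-o(1))\,\pi_0(n)\qquad\text{for }n_c\le n<c-R.$$
By Lemma 4.5, the terms with $n\ge c-R$ contribute $o(X)$ to $X$. As $\varepsilon$ is arbitrary, the sum in (11) is at least $(1-o(1))X=(\tfrac12-o(1))Z$.

*The negative part.* Convexity of $V$ gives
$$\Delta PV(c-1)\le\Delta V(c-1)=(1+o(1))D_0(c).$$
Let $\pi=\pi_s$. If $\alpha_{s+1}=0$, then $\pi P=\pi_{s+1}$. If $\alpha_{s+1}=1$, we use $P(k,n)\le(1+1/\lambda)P(k+1,n+1)$, which follows from (5), to get $\pi P(n)\le(1+1/\lambda)\pi_{s+1}(n+1)$. In both cases $\pi P(c+j)\le(1+o(1))\pi_0(c)$ for fixed $j$. The matrix $S$ moves up by at most $b-1$, so
$$\nu(c-1)=\sum_{n=c-b}^{c-1}\pi P(n)\,S(n,c-1)\le\big(\mathbf P(H\le b-1)+o(1)\big)\pi_0(c).$$

Combining the two parts,
$$\lambda^2K\ge\Big(\tfrac12-\mathbf P(H\le b-1)-o(1)\Big)Z .$$

The variable $H$ counts the successes before failure number $d+1$ in independent trials with success probability $\beta$. Therefore
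$$\mathbf P(H\le b-1)=\mathbf P\big(\mathrm{Bin}(b+d,\beta)\le b-1\big).$$
This binomial variable has mean $b$. A binomial variable with integer mean falls strictly below its mean with probability less than $1/2$ (Jogdeo and Samuels [11]).

Hence $K>0$ eventually, for both families. The sequence of systems was arbitrary, so the constants $c_0$ and $\rho_0$ exist. Lemma 4.2 completes the proof. ∎

## 5 Application to a queue with six servers

For $p_0=1/2$, the last step above compares $1/2$ with $8/27$. This margin is wide enough for the effect to appear in a small system.

**Theorem 5.1.** *Let $c=6$, and let arrivals be Poisson with rate $\lambda<12$ sufficiently close to 12. There is $\eta>0$ such that, for $1/2-\eta<p<1/2$, no balanced sequence of rate $p$ minimizes the mean waiting time.*

*Proof.* We evaluate (7) for the first family, with $b=1$, $d=2$ and $M=P$. Here
$$\pi=\pi AP^2,\qquad V=P^2(w+AV)-\pi w .$$

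The law $\pi$ is the one seen by arrivals to a GI/M/6 queue. It is geometric on $\{n\ge5\}$, with a ratio that tends to 1 as the load tends to 1 [13]. The equation $\pi A=\pi(I-L/\lambda)^2$, read at $n=5,4,\dots,1$, then determines $\pi(4),\dots,\pi(0)$.

Put $D=\Delta V$. The equation for $V$ at $0$ gives $D(0)=\pi w$, which tends to infinity as $\lambda\uparrow12$. On $\{n\le4\}$ we have $D=P_1^2AD$, which determines $D(1),\dots,D(5)$ from $D(0)$. Finally, $\psi=P_1D$ on $\{n\le5\}$, and $\psi(6)=-6$ is negligible compared with $D(0)$.

These triangular recursions give the following limits as $\lambda\uparrow12$. The entries are rational numbers, shown to four decimals.

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\pi(n)/\pi(6)$ | 0.0065 | 0.0538 | 0.2047 | 0.4823 | 0.7986 | 1 |
| $D(n)/D(0)$ | 1 | 1.1736 | 1.4099 | 1.7442 | 2.2391 | 3.0124 |
| $\psi(n)/D(0)$ | 0.9231 | 1.0719 | 1.2709 | 1.5464 | 1.9444 | 2.5484 |
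| $\pi P(n)/\pi(6)$ | 0.0146 | 0.0976 | 0.3113 | 0.6338 | 0.9298 | 1.0588 |
| $\Delta P^3\psi(n)/D(0)$ | 0.1170 | 0.1486 | 0.1938 | 0.2606 | 0.3638 | −0.5120 |

By (7), the limit of $\lambda^2K/(\pi(6)D(0))$ is the scalar product of the last two rows. It exceeds $0.579-0.543>0$. Apply Lemma 4.2. ∎

In this example the balanced sequence admits every second arrival, with an occasional gap of three. The improvement replaces well-separated occurrences of the gaps $2,3,2$ by $3,1,3$.

## A Appendix A: proof of Lemma 4.1

We use Harris' theorem in the form given by Hairer and Mattingly [5]. Suppose that a Markov kernel $Q$ satisfies:

- $Qv\le\vartheta v+B_0$, for some function $v\ge0$ and some $\vartheta\in(0,1)$;
- $Q(n,\cdot)\ge\xi\nu_0$ on $\{v\le R\}$, for a probability measure $\nu_0$, some $\xi>0$ and some $R>2B_0/(1-\vartheta)$.

Then $Q$ strictly contracts probability measures in the total variation distance weighted by $1+\kappa v$. The constant $\kappa>0$ and the contraction factor depend only on $\vartheta$, $B_0$, $\xi$ and $R$.

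Choose an integer $T$ with $p_1T+3<cT/\lambda$. Sequences in $\mathcal A$ give finitely many products $Q$ over $T$ slots. As the initial queue length tends to infinity, its change under such a product converges in law to the number of admissions minus a variable of mean $cT/\lambda$. This limit has negative mean, and the change is always at most $T$.

Hence, for $v(n)=e^{\varepsilon n}$ with $\varepsilon$ small, all these products satisfy the drift inequality with common constants. Each product ends with $P$, so $Q(n,0)>0$ for all $n$. This gives a common minorization on the finite set $\{v\le R\}$, with $\nu_0$ the unit mass at $0$.

Split an arbitrary product into blocks of $T$ slots and a remainder. Iterating the drift inequality gives the first bound of the lemma, and iterating the contraction gives the second. The remainder changes the constants by a factor of at most $e^{\varepsilon T}$. ∎
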